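# Testing for Edge Deletions can be much easier than Structure Learning in Ising Ferromagnets: Minimax Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Take a known zero-field Ising ferromagnet on $p$ nodes, with degree at most $d$ and edge weights in $[\alpha,\beta]$. How many samples are needed to detect that at least $\Delta$ of its edges have been deleted? For $3\le d<p$, $\beta\le1$ and $\Delta\le p/8$, we show that the minimax answer is $\lceil\alpha^{-2}e^{2\beta d}\log(1+p/\Delta^2)\rceil$. This holds up to absolute constants when $e^{2\beta d}\ge\max(d^2,d/\alpha)$, and up to a factor $O(d^2)$ otherwise. At every temperature, a single sample suffices once $\Delta^2$ exceeds a constant multiple of $p(e^{2\beta d}+d/\alpha)/\alpha^2$. Earlier tests that gain from large deletions required a forest or a high temperature. In contrast, when $\beta d\ge\log d$, even approximately locating the deleted edges takes $\Omega(\alpha^{-2}e^{4\beta d})$ samples. We also give two-sample versions of the detection results.**

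***Keywords*—Ising Models, Change Detection, Goodness-of-Fit Testing, Sample Complexity, Correlation Inequalities**

## I. Introduction

An Ising model describes the dependence among $p$ binary variables through a weighted graph. Structural change detection asks whether this graph has been altered. One can always answer by learning the graph, at a sample cost that is exponential in the degree. The interest of the problem lies in whether that cost can be avoided, particularly when the change is large.

Gangrade, Nazer and Saligrama [1], [2] studied this question for degree at most $d$ and weights of magnitude in $[\alpha,\beta]$. For changes of $\Delta>d$ edges at low temperature, the lower bound of [2] is roughly $e^{2\beta d}\Delta^{-1}\log(p/\Delta)$. Its hard instances are known ferromagnets from which edges are deleted. That paper asks whether any scheme attains the $1/\Delta$ gain, and whether some natural class separates detection from learning exponentially.

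In [3], the same authors improved the dependence on $\Delta$ in the lower bound to $\log(1+p/\Delta^2)$, with losses polynomial in $d$. They gave deletion tests for forests and for high-temperature ferromagnets, both with uniform weights. They asked whether $O(1\vee e^{2\beta d}\alpha^{-2}pd/\Delta^2)$ samples suffice to test deletions in general when $\Delta\gg\sqrt{pd}$. Identity testing in statistical distance [4], [5] is a related problem, but its guarantees do not give this rate.

In this paper we solve the deletion problem for ferromagnets, up to constants at low temperature and up to a factor $O(d^2)$ elsewhere, in the parameter range given in the abstract. The main contribution is achievability. An arbitrary ferromagnet may contain critical regions, where sums of edge variables fluctuate strongly. It may also contain ordered regions that reverse as a whole. With very few samples, neither effect averages out.

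Our main test adds two statistics. The first responds to deleted edges whose endpoints still agree. It is a lattice form of the Stoyan–Grabarnik residual for point processes [6], [7], and is related to interaction screening [8] and to conditional centring in single-sample inference [9], [10]. The second responds to deleted edges whose endpoints disagree. It reveals Edwards–Sokal bonds [11] one at a time, using only part of each edge weight, as in Higdon's partial decoupling [12]. The key observation is that, if exactly *half* of each weight is used, Ginibre's inequality [13] gives every step a nonnegative drift under the alternative, whatever has been revealed so far. No decay of correlations is needed.

*Notation:* For $x\in\{\pm1\}^p$ and a pair $e=\{u,v\}$, we write $x_e=x_{uv}=x_ux_v$, and call $e$ unsatisfied if $x_e=-1$. The vector $x^u$ is $x$ with coordinate $u$ negated, and $\partial_uf(x)=f(x^u)-f(x)$. For a function $f$, $\|f\|$ is its supremum norm. A bar denotes an average over the samples. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

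## II. Problem Statement and Definitions

### A. Ising Ferromagnets

For $\theta\in\mathbb R^{\binom p2}$, the zero-field Ising model is
$$P_\theta(x)=\exp\Big(\sum_e\theta_ex_e-\Phi(\theta)\Big),$$
where $\Phi$ is the log-partition function. Its graph consists of the pairs with $\theta_e\ne0$. The model is a *ferromagnet* if $\theta\ge0$. We let $\mathcal I^+_{p,d}(\alpha,\beta)$ be the set of ferromagnets with degree at most $d$ and nonzero weights in $[\alpha,\beta]$.

Throughout, $P=P_\theta$ is the reference model, $u\sim v$ denotes adjacency in its graph, and $W_u=\sum_v\theta_{uv}$.

### B. Deletion Testing

We call $Q=P_{\theta'}$ a *weakening* of $P$ if $0\le\theta'\le\theta$. It is a *$\Delta$-weakening* if, in addition, $\theta_e-\theta'_e\ge\alpha$ for at least $\Delta$ edges. Deleting $\Delta$ or more edges of a model in $\mathcal I^+_{p,d}(\alpha,\beta)$ is a special case.

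A test $\phi$ maps $n$ samples to $\{0,1\}$. It may be randomised, and it may depend on $P$. Its risk is
$$P^{\otimes n}(\phi=1)+\sup_QQ^{\otimes n}(\phi=0),$$
where $Q$ ranges over the $\Delta$-weakenings of $P$. The *sample complexity* $n^*$ is the least $n\ge1$ such that every $P\in\mathcal I^+_{p,d}(\alpha,\beta)$ has a test with risk at most $1/4$.

A *two-sample detector* is not told $P$. It receives $n_1$ samples from $P$ and $n_2$ samples from $Q$, and its risk is also maximised over $P$. As in [3], the null hypothesis in both problems is $Q=P$.

## III. Main Results

We first state the results on testing and prove them. We then interpret the rates and compare them with the cost of learning. The first result applies to each ferromagnet individually.

**Theorem 1.** *Let $P_\theta$ be any zero-field ferromagnet, and set*
$$V=\sum_u\Big(e^{2W_u}+\sum_{v\sim u}\frac1{\theta_{uv}}\Big).$$
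*Let $D>0$ and $\delta\in(0,1)$. For every integer $n\ge C\delta^{-3}V/D^2$, there is an $n$-sample test that errs with probability at most $\delta$ under $P_\theta$ and under every weakening with $\|\theta-\theta'\|_1\ge D$.*

For the minimax statements, put
$$\ell=\alpha^{-2}\log(1+p/\Delta^2).$$

**Theorem 2.** *If $\alpha\le1$, then for all $p,d,\beta,\Delta$,*
$$n^*\le\big\lceil C(e^{2\beta d}+d/\alpha)\,\ell\big\rceil\qquad\text{and}\qquad n^*\le C\big(1+d^2e^{2\beta d}\ell\big).$$

**Theorem 3.** *Let $3\le d<p$, $\alpha\le\beta\le1$ and $1\le\Delta\le p/8$. Then $n^*\ge c\ell$. If $\beta d\ge\log d$, then $n^*\ge ce^{2\beta d}\ell$. Below these sample sizes the minimax risk exceeds $1/2$, even against pure deletions of exactly $\Delta$ edges.*

Since $e^{2\beta d}<d^2$ whenever $\beta d<\log d$, the two theorems combine as follows.

**Corollary 1.** *Let $3\le d<p$, $\alpha\le\beta\le1$ and $1\le\Delta\le p/8$. If $e^{2\beta d}\ge\max(d^2,d/\alpha)$, then, up to absolute constants,*
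$$n^*\asymp\left\lceil\frac{e^{2\beta d}}{\alpha^2}\log\Big(1+\frac p{\Delta^2}\Big)\right\rceil .$$
*Otherwise the two sides are within a factor $Cd^2$ of each other.*

*Comment:* For uniform weights $\alpha=\beta$, the temperature condition reduces to $\beta d\ge\log d$. This is essentially the low-temperature condition of [2].

### A. Three Lemmas

We use Ginibre's inequality [13] in the following form. If $|J'_f|\le J_f$ for every pair $f$, then $\mathbb E_{P_{J'}}x_e\le\mathbb E_{P_J}x_e$ for every pair $e$. Comparing a ferromagnet with its single edge $e$ gives
$$P_\theta(x_e=-1)\le\frac1{1+e^{2\theta_e}}\le\frac12.\tag{1}$$

**Lemma 1.** *Suppose $|J'_f|\le J_f$ for all $f$. Condition both $P_J$ and $P_{J'}$ on the event that $x_f=1$ for all $f$ in some set $O$. Let $q$ and $q'$ be the respective conditional probabilities that $x_e=-1$. Then*
$$q'-q\ge\tfrac25\min(J_e-J'_e,1)\,q'.$$

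*Proof.* The conditioning is obtained by adding $L$ to the weights on $O$ in both models and letting $L\to\infty$. This preserves the hypothesis, so Ginibre's inequality applies to the conditioned laws, and $q\le1/2$.

Let $t=J_e-J'_e$. Define $\tilde q$ like $q'$, but with $J'_e$ replaced by $J_e$. Then $\tilde q\ge q$, and reweighting gives $q'(1-\tilde q)=e^{2t}\tilde q(1-q')$. Hence $q(1-q')\le e^{-2t}q'(1-q)$, and
$$q'-q=q'(1-q)-q(1-q')\ge\tfrac12(1-e^{-2t})q'.$$
Finally, $1-e^{-2t}\ge\frac45\min(t,1)$. ∎

For a ferromagnet $P=P_\theta$, define
$$r_u(x)=\frac{P(x^u)}{P(x)}=\exp\Big(-2\sum_v\theta_{uv}x_{uv}\Big),\qquad A_uf(x)=r_u(x)f(x^u)-f(x).$$
The substitution $x\mapsto x^u$ shows that $\mathbb E_PA_uf=0$.

**Lemma 2.** *For any set of nodes $U$ and any functions $(f_u)_{u\in U}$,*
$$\mathbb E_P\Big(\sum_{u\in U}A_uf_u\Big)^2\le\sum_{u\in U}\Big(5e^{2W_u}\|f_u\|^2+\sum_{w\ne u}\|\partial_wf_u\|^2\Big).$$

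*Proof.* The same substitution gives
$$\mathbb E(A_uf)^2\le2\mathbb E[f^2/r_u]+2\mathbb Ef^2\le4e^{2W_u}\|f\|^2.$$
For $u\ne w$ we have $r_ur_w=e^{-4\theta_{uw}x_{uw}}P((x^u)^w)/P(x)$. Expanding the product and changing variables in each term gives
$$\mathbb E[A_uf\,A_wh]=\mathbb E[\partial_wf\,\partial_uh]+\mathbb E\big[f(x^w)h(x^u)(e^{-4\theta_{uw}x_{uw}}-1)\big].$$
The quantity $\mathbb E|e^{-4\theta_ex_e}-1|$ is nondecreasing in $P(x_e=-1)$, so by (1) it is at most $2\sinh2\theta_e$. Moreover,
$$\sum_w2\sinh2\theta_{uw}\le2\sinh2W_u\le e^{2W_u}.$$
Sum over ordered pairs $u\ne w$, applying $ab\le(a^2+b^2)/2$ to both terms. ∎

**Lemma 3.** *Let $Y=\sum_ea_ex_e$ with all $a_e\ge0$. Under any zero-field ferromagnet, $Y\ge0$ with probability at least $1/324$.*

*Proof.* By the Edwards–Sokal representation [11], the ferromagnet is a mixture of laws in which the blocks of a partition of the nodes receive independent fair signs. Given the partition, $Y$ is a nonnegative constant plus a centred quadratic polynomial $Z$ in these signs. We may assume $Z\not\equiv0$.

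Bonami's lemma [14] states that $\mathbb EZ^4\le81(\mathbb EZ^2)^2$. The Cauchy–Schwarz and Hölder inequalities then give
$$\Pr(Z>0)\ge\frac{(\mathbb E|Z|)^2}{4\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\mathbb EZ^4}\ge\frac1{324}.\qquad∎$$

### B. Proof of Theorem 1

We prove a localised statement, which is also needed for Theorem 2. For a weakening $Q=P_{\theta'}$, put $\eta=\theta-\theta'$ and $D_u=\sum_v\eta_{uv}$. For a set of nodes $U$, put
$$D(U)=\sum_{u\in U}D_u,\qquad V_0(U)=\sum_{u\in U}e^{2W_u},\qquad V(U)=V_0(U)+\sum_{u\in U}\sum_{v\sim u}\frac1{\theta_{uv}}.$$

**Proposition 1.** *Fix a ferromagnet $P$, a set $U$ and a number $D>0$. Consider testing $P$ against its weakenings with $D(U)\ge D$.*

*(a) Both error probabilities can be made at most $\delta$ with any $n\ge C\delta^{-3}V(U)/D^2$ samples.*

*(b) If $P$ has degree at most $d$, both can be made at most $1/20$ with $C(1+d^2V_0(U)/D^2)$ samples.*

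Theorem 1 follows from part (a) with $U$ the set of all nodes, since then $D(U)=2\|\eta\|_1$.

*Proof.* The calculations below hold for every weakening $Q$. The null hypothesis is the case $\eta=0$.

**Step 1: the flip statistic.** Let
$$T=\sum_{u\in U}A_uf_u,$$
where $f_u=1$ in part (a), and $f_u=1+d^{-1}\sum_{w\sim u}x_{uw}$ in part (b). In both cases $0\le f_u\le2$.

Let $r'_u$ and $A'_u$ be defined using $Q$, and set $g_u(x)=\sum_v\eta_{uv}x_{uv}$. Then $r_u=r'_ue^{-2g_u}\ge r'_u(1-2g_u)$, and $g_u(x^u)=-g_u(x)$. With $F_u=(1+2g_u)f_u$, it follows that, pointwise,
$$A_uf_u\ge A'_uF_u+2g_uf_u.\tag{2}$$
Equality holds when $\eta=0$.

Under $Q$, the total weight at $u$ is $W_u-D_u$. We have $\|F_u\|\le2(1+2D_u)\le4e^{D_u}$. For $w\ne u$,
$$\|\partial_wF_u\|\le8\eta_{uw}+(1+2D_u)\|\partial_wf_u\|,$$
and $\sum_{w\ne u}\|\partial_wf_u\|^2\le4$. Since $D_u\le W_u$, Lemma 2 applied to $Q$ shows that $N_1=\sum_{u\in U}A'_uF_u$ satisfies
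$$\mathbb E_QN_1=0,\qquad\mathbb E_QN_1^2\le CV_0(U).\tag{3}$$

In part (a), the last term of (2) is positive when most of the lost weight lies on satisfied edges. The next step handles the unsatisfied edges.

**Step 2: the bond statistic.** Fix an order on the edges of $P$ that meet $U$. In Steps 2 and 3, sums over $e$ run over these edges. Given a sample $x$, the test draws independent bits
$$\omega_e\sim\mathrm{Bernoulli}\big(\rho_e\mathbf 1\{x_e=1\}\big),\qquad\rho_e=1-e^{-\theta_e}.$$
Let $q_e$ be the conditional probability that $x_e=-1$ given $(\omega_f)_{f<e}$, computed as if $x\sim P$. Let $q'_e$ be the same probability computed with $x\sim Q$. The test uses only $q_e$.

As a function of $x$, the likelihood of $\omega_f=1$ is proportional to $\mathbf 1\{x_f=1\}$. The likelihood of $\omega_f=0$ is proportional to $e^{-\theta_fx_f/2}$. Both posteriors are therefore Ising laws conditioned on the same edges being satisfied. On an edge with $\omega_f=0$, their weights are $\theta_f/2$ and $\theta'_f-\theta_f/2$, and
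$$|\theta'_f-\theta_f/2|\le\theta_f/2.$$
All other pairs keep their weights $\theta_f$ and $\theta'_f$. So Lemma 1 gives, for every history,
$$q'_e-q_e\ge\tfrac25\min(\eta_e,1)\,q'_e.\tag{4}$$

Set $w_e=\max(1,\theta_e)$ and
$$M=\sum_ew_e\Big(1-q_e-\frac{\omega_e}{\rho_e}\Big).$$
Define $N_2$ by the same formula with $q'_e$ in place of $q_e$. Since $w_e\min(\eta_e,1)\ge\eta_e$, inequality (4) yields
$$M\ge N_2+\tfrac25\sum_e\eta_eq'_e.\tag{5}$$
Under $Q$, the terms of $N_2$ are martingale differences. Using $\rho_e\ge\frac12\min(\theta_e,1)$ and $\sum_v\theta_{uv}^2\le e^{2W_u}$, we obtain
$$\mathbb E_QN_2=0,\qquad\mathbb E_QN_2^2\le\sum_e\frac{w_e^2}{\rho_e}\le2\sum_e(\theta_e^{-1}+\theta_e^2)\le2V(U).\tag{6}$$

**Step 3: proof of (a).** Let $\tau=\delta/8$ and $S=T+(20/\tau)M$. The test rejects if $\bar S>D/2$.

Put $a_e=|e\cap U|\,\eta_e\le2\eta_e$. Then $\sum_ea_e=D(U)$ and $\sum_{u\in U}g_u=\sum_ea_ex_e$. Define
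$$B=\sum_ea_e\mathbf 1\{x_e=-1,\ q'_e\le\tau\}.$$
Conditioning each term on its history gives $\mathbb E_QB\le\tau D(U)$. Also,
$$\mathbf 1\{x_e=-1\}\le\mathbf 1\{x_e=-1,\ q'_e\le\tau\}+q'_e/\tau,$$
so that
$$2\sum_{u\in U}g_u\ge2D(U)-4B-\frac8\tau\sum_e\eta_eq'_e.$$
The drift in (5), multiplied by $20/\tau$, cancels the last term. With $N=N_1+(20/\tau)N_2$, inequalities (2) and (5) therefore give
$$S\ge2D(U)-4B+N.$$
Under the null, $S=N$.

By (3), (6) and Chebyshev's inequality, under either hypothesis,
$$\Pr(|\bar N|>D/4)\le\frac{CV(U)}{\tau^2nD^2}\le\frac\delta2.$$
This bounds the probability of a false alarm. Under an alternative, Markov's inequality gives $\Pr(\bar B>D(U)/4)\le4\tau=\delta/2$. Outside these two events, $\bar S\ge3D/4$ and the test rejects.

**Step 4: proof of (b).** For the second choice of $f_u$,
$$2g_uf_u=2\sum_v\eta_{uv}x_ux_v+\frac2d\sum_v\sum_{w\sim u}\eta_{uv}x_vx_w.$$
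The terms with $w=v$ sum to $2D_u/d$. Averaging (2) over $n$ samples gives
$$\bar T\ge\bar N_1+2D(U)/d+Y,$$
where $Y$ is a nonnegative combination of pair products in the ferromagnet $Q^{\otimes n}$. Under the null, $\bar T=\bar N_1$.

Take $n=\lceil Cd^2V_0(U)/D^2\rceil$. By (3), $\Pr(|\bar N_1|\ge D/d)\le10^{-5}$. The event $\bar T>D/d$ thus has probability at most $10^{-5}$ under the null. By Lemma 3, it has probability at least $1/330$ under an alternative. Use $1000$ independent batches of $n$ samples, and reject if the event occurs in any batch. Both error probabilities are then at most $1/20$. ∎

### C. Proof of Theorem 2

For $P\in\mathcal I^+_{p,d}(\alpha,\beta)$ we have
$$V_0(U)\le|U|e^{2\beta d},\qquad V(U)\le|U|(e^{2\beta d}+d/\alpha).$$
If $\Delta^2\ge p$, apply Proposition 1 to the set of all nodes, with $D=\alpha\Delta$ and $\delta=1/20$. Both bounds follow, because $p/\Delta^2\le2\log(1+p/\Delta^2)$.

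If $\Delta^2<p$, we first reduce the number of nodes to $O(\Delta^2)$. Draw
$$m=\big\lceil C\alpha^{-2}(e^{2\beta d}+d)\log(2p/\Delta^2)\big\rceil$$
samples. Place $u$ in $U$ if either of the following holds:

- $\bar r_u>1+\alpha/2$;
- some edge $e\ni u$ of $P$ is unsatisfied with empirical frequency above $P(x_e=-1)+\alpha/20$.

Under $P$, the variable $r_u$ lies in $[0,e^{2\beta d}]$ and has mean one. The Chernoff and Hoeffding bounds give
$$\Pr(u\in U)\le\exp\big(-m\alpha^2e^{-2\beta d}/12\big)+d\exp\big(-m\alpha^2/200\big)\le\Delta^2/p.$$
Hence $|U|>20\Delta^2$ with probability at most $1/20$.

Now let $Q$ be a $\Delta$-weakening, and let $e\ni u$ be an edge with $\eta_e\ge\alpha$. There are two cases.

- Suppose $Q(x_e=-1)\ge1/4$. Lemma 1 gives $Q(x_e=-1)-P(x_e=-1)\ge\alpha/10$. Thus $\Pr(u\notin U)\le\exp(-m\alpha^2/200)$.
- Suppose $Q(x_e=-1)<1/4$. By (2) with $f_u=1$, and by (1), we have $\mu:=\mathbb E_Qr_u-1\ge2\mathbb E_Qg_u\ge\alpha$. Since $\mathbb E_Qr_u^2\le e^{2\beta d}(1+\mu)$, Chebyshev's inequality gives $\Pr(u\notin U)\le8e^{2\beta d}/(m\alpha^2)$.

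In both cases $\Pr(u\notin U)\le1/40$. Fix $\Delta$ such edges. By Markov's inequality, with probability at least $19/20$, at least half of them meet $U$. In that event $D(U)\ge\alpha\Delta/2$.

The test rejects if $|U|>20\Delta^2$. Otherwise it applies Proposition 1 to fresh samples, with this $U$, $D=\alpha\Delta/2$ and $\delta=1/20$. Each error probability is at most $1/10$.

The second stage uses $C\alpha^{-2}(e^{2\beta d}+d/\alpha)$ samples with part (a), or $C\alpha^{-2}d^2e^{2\beta d}$ samples with part (b). Both bounds follow from $\log2\le\log(2p/\Delta^2)\le2\log(1+p/\Delta^2)$. ∎

### D. Proof of Theorem 3

As in [1]–[3], we use cliques and a second moment bound. To avoid losing powers of $d$, we allow deletions at many places within each clique.

Assume first that $\beta d\ge\log d$, and write $\varepsilon=e^{-2\beta d}\le d^{-2}$. Take $\lfloor p/(d+1)\rfloor$ disjoint cliques of size $d+1$, and leave any remaining nodes isolated. In each clique, mark $\lfloor(d+1)/4\rfloor$ node-disjoint four-cycles, and call their edges *light*. There are $K\ge p/4$ light edges in total. Let $P$ have weight $\alpha$ on light edges and weight $\beta$ on all other clique edges.

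**Lemma 4.** *Give the light edges arbitrary weights in $[-\beta,\beta]$. For any two disjoint pairs $e,f$ in one clique,*
$$\Pr(x_e=-1)\le C\varepsilon,\qquad\Pr(x_e=x_f=-1)\le C\varepsilon^2.$$

*Proof.* The spins split the clique into two classes. Call the smaller class the minority, breaking ties by a fixed rule that depends only on the split. An unsatisfied pair has a node in the minority. It therefore suffices to show, for $i\in\{1,2\}$, that $i$ given nodes all lie in the minority with probability at most $C\varepsilon^i$.

A set of $j\le(d+1)/2$ nodes meets at most $2j$ light edges. The weight of its cut is thus at least
$$\beta j(d+1-j)-4\beta j=\beta j(d-3-j).$$
By comparison with the constant configurations, the set is the minority with probability at most $e^{-2\beta j(d-3-j)}$. Now
$$j(d-3-j)=id+(j-i)(d-3-i-j)-i(i+3),$$
and $d-3-i-j\ge(d-11)/2$. Summing over the sets that contain the given nodes bounds the probability by
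$$\varepsilon^ie^{20\beta}\sum_{j\ge i}\frac{\big(de^{-\beta(d-11)}\big)^{j-i}}{(j-i)!}\le\varepsilon^ie^{20\beta}\exp(e^{11\beta})\le C\varepsilon^i.\qquad∎$$

Consequently, in all these models, light edges satisfy $|\mathrm{Cov}(x_e,x_f)|\le b_{ef}$, where

- $b_{ef}=C\varepsilon$ if $e$ and $f$ share a node;
- $b_{ef}=C\varepsilon^2$ if they are disjoint and lie in one clique;
- $b_{ef}=0$ otherwise.

Every row of this symmetric array sums to at most some $b\le C\varepsilon$.

For a set $R$ of $\Delta$ light edges, let $Q_R$ be $P$ with $R$ deleted, and let $L_R=Q_R/P$. Then
$$\log\mathbb E_P[L_RL_{R'}]=\Phi(\theta-\alpha\mathbf 1_R-\alpha\mathbf 1_{R'})-\Phi(\theta-\alpha\mathbf 1_R)-\Phi(\theta-\alpha\mathbf 1_{R'})+\Phi(\theta).$$
The Hessian of $\Phi$ is the covariance matrix of the $x_e$. This mixed difference is a double integral of the Hessian over models whose light weights lie in $[-\alpha,\alpha]$. It is therefore at most $\alpha^2\sum_{e\in R,f\in R'}b_{ef}$.

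Fix $R$, and set $\lambda=n\alpha^2b$ and $y_f=b^{-1}\sum_{e\in R}b_{ef}$. Then $y_f\in[0,1]$ and $\sum_fy_f\le\Delta$. For uniformly random $R'$, Maclaurin's inequality and convexity give
$$\mathbb E_{R'}\big(\mathbb E_P[L_RL_{R'}]\big)^n\le\Big(\frac1K\sum_fe^{\lambda y_f}\Big)^\Delta\le\exp\Big(\frac{4\Delta^2}p(e^\lambda-1)\Big).$$
If $\lambda\le\frac18\log(1+p/\Delta^2)$, then $e^\lambda-1\le p/(8\Delta^2)$, and the right side is at most $e^{1/2}$. The uniform mixture of the $Q_R^{\otimes n}$ then has $\chi^2$-divergence less than $1$ from $P^{\otimes n}$. Its total variation distance from $P^{\otimes n}$ is less than $1/2$, so every test has risk above $1/2$. This proves the bound $ce^{2\beta d}\ell$.

For the bound $c\ell$, which is essentially the forest bound of [3], let $P$ be a matching of $K=\lfloor p/2\rfloor$ edges of weight $\alpha$. The same argument applies with $b_{ef}=\mathbf 1\{e=f\}$ and $b=1$. ∎

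### E. Remarks

1) *Dependence on $\Delta$.* In the low-temperature regime of Corollary 1, larger changes affect only the logarithm until $\Delta$ reaches $\sqrt p$. The cost then falls as $p/\Delta^2$ until it reaches one sample. At $\Delta\asymp p$ it is of order $\lceil e^{2\beta d}/(\alpha^2\Delta)\rceil$. Thus, for ferromagnetic deletions, the $1/\Delta$ gain left open in [2] is unavailable when $\Delta\le\sqrt p$ and is attained when $\Delta\asymp p$.

2) *The question of [3].* For ferromagnets with $\alpha\le1$, Theorem 2 gives the proposed bound $O(1\vee e^{2\beta d}\alpha^{-2}pd/\Delta^2)$ whenever $e^{2\beta d}\ge1/\alpha$. The factor $d$ can be dropped when $e^{2\beta d}\ge d/\alpha$. In all remaining cases the proposed bound holds with one extra factor of $d$. Theorem 5(b) below shows that it fails when negative weights are allowed.

3) *Computation.* The flip statistic takes $O(pd)$ operations per sample. Each $q_e$ is a disagreement probability in a zero-field ferromagnet with some edges contracted. Such models can be sampled approximately in polynomial time at every temperature [15], [16], so $q_e$ can be estimated to inverse-polynomial accuracy. Step 3 leaves a margin of $D/4$ to absorb this error.

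### F. Comparison with Structure Learning Bounds

We first remove the assumption that $P$ is known.

**Theorem 4.** *Let $\alpha\le1$ and $\Delta\ge1$. Over $\mathcal I^+_{p,d}(\alpha,\beta)$, there is a two-sample detector of $\Delta$-weakenings with risk below $1/2$ in each of the following cases.*

*(a) $n_1=n_2\ge C\alpha^{-2}e^{2\beta d}\log p$.*

*(b) $n_2=n^*$, and $n_1$ is a sufficiently large polynomial in $p$, $e^{\beta d}$ and $1/\alpha$.*

A test that knows $P$ can simulate samples from it. Theorem 3 therefore bounds $n_2$ from below, however large $n_1$ is.

*Proof.* (a) For each pair $e$, let $q_e=P(x_e=-1)$ and $q'_e=Q(x_e=-1)$, with empirical versions $\hat q_e$ and $\hat q'_e$. Conditioning on all spins except one endpoint shows that $q'_e\ge e^{-2\beta d}/2$. If $\eta_e\ge\alpha$, Lemma 1 gives
$$\sqrt{q'_e}-\sqrt{q_e}\ge\frac{q'_e-q_e}{2\sqrt{q'_e}}\ge\frac{\alpha\sqrt{q'_e}}5\ge t,\qquad t:=\frac{\alpha e^{-\beta d}}8.$$
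Binary relative entropy satisfies $\mathrm{kl}(a\|q)\ge(\sqrt a-\sqrt q)^2$. By the Chernoff bound, all the empirical square roots are therefore within less than $t/4$ of their targets, except with probability $2p^2e^{-n_1t^2/16}$. Reject if $\sqrt{\hat q'_e}-\sqrt{\hat q_e}>t/2$ for some pair $e$.

(b) The algorithm of Klivans and Meka [17] estimates all weights to accuracy $\xi$, with probability $0.99$, from $\mathrm{poly}(e^{\beta d},1/\xi,\log p)$ samples. Take $\xi=\alpha/(100p^2n^*)$. Set the estimates below $\alpha/2$ to zero, and project the others onto $[\alpha,\beta]$. On success this gives a model $P_{\hat\theta}$ in the class, with $\|\hat\theta-\theta\|_\infty\le\xi$. Run the $n^*$-sample test for $P_{\hat\theta}$.

If $Q$ is a $\Delta$-weakening of $P$, then $(\hat\theta-\eta)_+$ defines a $\Delta$-weakening of $P_{\hat\theta}$, and it is within $\xi$ of $\theta'$ in every entry. Perturbing all weights by at most $\xi$ changes $n^*$-sample probabilities by a factor of at most $e^{n^*p^2\xi}\le e^{0.01}$. The total risk is thus below $1/2$. ∎

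**Theorem 5.** *Let $3\le d<p$, $\alpha\le\beta\le1$ and $\beta d\ge\log d$.*

*(a) Let $1\le\Delta\le p/8$ and $n\le c\alpha^{-2}e^{4\beta d}$. There is a known $P\in\mathcal I^+_{p,d}(\alpha,\beta)$, and a random deletion of $2\lceil\Delta/2\rceil$ of its edges, with the following property. Every estimate of the new graph from $n$ samples is wrong with probability at least $1/3$, and misclassifies at least $\Delta/3$ edges in expectation.*

*(b) If weights of either sign are allowed and $1\le\Delta\le2p/(d+1)$, then detecting the deletion of at least $\Delta$ edges from a known model can require $c\alpha^{-2}e^{4\beta d}/\Delta$ samples.*

*Proof.* (a) Use the clique model of Section III-D. In each of $\lceil\Delta/2\rceil$ marked cycles, delete one of the two perfect matchings, chosen by an independent fair bit. For a cycle with nodes $1,2,3,4$, changing the bit changes the exponent of the model by plus or minus
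$$H=\alpha(x_{12}+x_{34}-x_{23}-x_{14})=\alpha(x_1-x_3)(x_2-x_4).$$
This vanishes unless $x_{13}=x_{24}=-1$. The symmetrised Kullback–Leibler divergence between the two models is the integral of $\mathrm{Var}(H)$ along the segment joining them. By Lemma 4, it is at most $C\alpha^2\varepsilon^2$.

By Pinsker's inequality, the two $n$-sample laws are within $1/3$ in total variation. Each bit is therefore decoded wrongly with probability at least $1/3$. Given a graph estimate, decode each bit as the nearer of the two matchings. Each wrong bit then accounts for at least two misclassified edges.

(b) In each clique, give one marked cycle the weights $\alpha,-\alpha,\alpha,-\alpha$. Deleting this cycle changes the exponent by the same function $H$. Delete $\lceil\Delta/4\rceil$ such cycles. The cliques are independent, so the divergence is at most $C\Delta\alpha^2\varepsilon^2$ per sample. Pinsker's inequality gives the claim. ∎

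Fix $\alpha\le\beta\le1$, let $d$ grow, and suppose $\log p=e^{o(d)}$. By Theorem 4(a), two-sample detection of even one deleted edge in a ferromagnet takes at most $e^{(2\beta+o(1))d}$ samples. By Theorem 5(a), learning the graph takes at least $ce^{4\beta d}$. This is an exponential separation of the kind sought in [2], for ferromagnets under one-sided changes.

Theorem 5(b) shows that the restriction to ferromagnets is needed. With $\alpha=\beta=1$, $p=d^4$ and $\Delta=d^3$, it rules out the rate proposed in [3] for general signed models.

One point about the literature needs care. The benchmark used in [2] and [3] is [18, Thm. 3(a)], which states a learning bound of order $de^{2\beta d}\alpha^{-2}\log p$ for known weights. For $\alpha=\beta=1$, $p=d^2$, $\Delta=2$ and large $d$, the two graphs in the proof of Theorem 5(a) require more samples than this. That bound therefore cannot hold as stated. None of our arguments uses it.

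## IV. Discussion

For ferromagnets that lose edges, large changes can remove the entire exponential sample cost of detection. They do not remove the cost of finding the lost edges.

Several questions remain. When $e^{2\beta d}<\max(d^2,d/\alpha)$, our bounds determine $n^*$ only up to polynomial factors in $d$. A natural next step is to decide whether $\sum_{v\sim u}1/\theta_{uv}$ in Theorem 1 can be replaced by the degree of $u$. Theorem 4(b) uses a large reference dataset, and the smallest $n_1$ that permits $n_2\asymp n^*$ is unknown. Finally, our tests assume that no weight increases and that the model is unchanged under the null. They do not cover rewiring, or the null hypothesis of [2] under which weights may vary on a fixed graph.

## References

[1] A. Gangrade, B. Nazer, and V. Saligrama, "Lower bounds for two-sample structural change detection in Ising and Gaussian models," in *Proc. Allerton Conference*, 2017.

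[2] A. Gangrade, B. Nazer, and V. Saligrama, "Two-sample testing can be as hard as structure learning in Ising models: Minimax lower bounds," in *Proc. IEEE ICASSP*, 2018.

[3] A. Gangrade, B. Nazer, and V. Saligrama, "Limits on testing structural changes in Ising models," in *Advances in Neural Information Processing Systems*, 2020.

[4] C. Daskalakis, N. Dikkala, and G. Kamath, "Testing Ising models," *IEEE Transactions on Information Theory*, vol. 65, 2019.

[5] I. Bezáková, A. Blanca, Z. Chen, D. Štefankovič, and E. Vigoda, "Lower bounds for testing graphical models: Colorings and antiferromagnetic Ising models," *Journal of Machine Learning Research*, vol. 21, 2020.

[6] D. Stoyan and P. Grabarnik, "Second-order characteristics for stochastic structures connected with Gibbs point processes," *Mathematische Nachrichten*, vol. 151, 1991.

[7] A. Baddeley, J. Møller, and A. G. Pakes, "Properties of residuals for spatial point processes," *Annals of the Institute of Statistical Mathematics*, vol. 60, 2008.

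[8] M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov, "Interaction screening: Efficient and sample-optimal learning of Ising models," in *Advances in Neural Information Processing Systems*, 2016.

[9] S. Chatterjee, "Estimation in spin glasses: A first step," *The Annals of Statistics*, vol. 35, 2007.

[10] R. Mukherjee, S. Mukherjee, and M. Yuan, "Global testing against sparse alternatives under Ising models," *The Annals of Statistics*, vol. 46, 2018.

[11] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Physical Review D*, vol. 38, 1988.

[12] D. M. Higdon, "Auxiliary variable methods for Markov chain Monte Carlo with applications," *Journal of the American Statistical Association*, vol. 93, 1998.

[13] J. Ginibre, "General formulation of Griffiths' inequalities," *Communications in Mathematical Physics*, vol. 16, 1970.

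[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, ch. 9.

[15] M. Jerrum and A. Sinclair, "Polynomial-time approximation algorithms for the Ising model," *SIAM Journal on Computing*, vol. 22, 1993.

[16] D. Randall and D. Wilson, "Sampling spin configurations of an Ising system," in *Proc. ACM-SIAM SODA*, 1999.

[17] A. Klivans and R. Meka, "Learning graphical models using multiplicative weights," in *Proc. IEEE FOCS*, 2017.

[18] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Transactions on Information Theory*, vol. 58, 2012.
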